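\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=0.9in]{geometry}
\usepackage{mathptmx}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\X}{\mathcal X_k}
\newcommand{\Y}{\mathcal Y_n}
\newcommand{\C}{\mathcal C}
\newcommand{\R}{\mathbb R}
\newcommand{\Hnull}{\textnormal{H}_0}
\newcommand{\per}{\operatorname{per}}
\newcommand{\Tail}{\operatorname{Tail}}
\newcommand{\Ties}{\operatorname{Ties}}

\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem*{example*}{Example}

\title{Exact $p$-values of linear multi-rank statistics:\\ a complexity dichotomy for analytic weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Linear multi-rank statistics yield multivariate two-sample tests that are distribution-free, Pitman efficient for a suitable weight, and computable by sorting. Their finite-sample null distribution, however, has resisted explicit description. We study the cost of their exact one-sided $p$-values in dimension $p\ge3$, for $N$ ranks on a product grid and weights $\sum_i g(|x_i-x_0|)$, where $x_0$ is rational and $g$ is analytic with a well-separated minimum at $0$. This class contains the multivariate Siegel-Tukey, Mood and Klotz tests. Under a non-uniform, almost-everywhere form of the counting exponential time hypothesis (\#ETH), exact $p$-values have circuits of polynomial size if and only if $g$ is a polynomial. Under \#ETH itself, they cannot be computed in time $\exp((\log N)^{2-\varepsilon})$ whenever the Taylor series of $g$ is non-lacunary, as it is for Klotz's Gaussian scale test. If Klotz's weights are rounded to $(\log N)^2$ bits, the bound persists and the exponent $2$ is sharp. The proof needs no information on the arithmetic nature of the weights. For logarithmic, cosine and generic weights we strengthen the conclusion to \#P-hardness, which we also establish for the pair of one-sided $p$-values of the univariate rank-spacing statistic with weight $\log(1+x)$.
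\end{abstract}

\section*{Introduction}

Given samples $\X,\Y\subset\R^p$ of sizes $k$ and $n$, a linear rank test assigns the $N=k+n$ pooled observations to $N$ fixed reference points, and adds up a weight $w$ over the points that $\Y$ receives. Optimal transport provides one such assignment \cite{HBCM21}, and leads to Pitman efficient tests \cite{DBS21}. Erdmann-Pham \cite{EP22} replaced it by iterated sorting onto a product grid, at a cost of $O(pN\log N)$, and showed how to read off from a parametric model a weight that locally matches the likelihood ratio test. The null distribution of the resulting linear multi-rank statistic depends on nothing but $k$, $n$ and $w$. That paper describes an explicit characterization of it as desirable but out of reach, and turns instead to the rank-spacing statistics of \cite{ETS20}, whose Laplace transform is available. Our aim is to determine for which weights such a characterization can exist, in the weak sense of permitting $p$-values to be evaluated in polynomial time.

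On the algorithmic side, integer weights of moderate size are handled by recursions that go back to Mann and Whitney \cite{MW47,PT83,SR86}. Other weights are usually rounded, or the $p$-value is approximated to within a factor $1+\varepsilon$ by methods for counting knapsack solutions \cite{GKM11}; Vandin et al.\ \cite{VPRU15} developed such a scheme for the log-rank test, noting the lack of an exact polynomial-time algorithm. The lower bounds in the literature that we know of let the instance choose the scores, in which case exact $p$-values contain the \#P-hard knapsack counting problem. A rank test offers no such freedom, since its weight is fixed once and for all and the data only select a threshold. Efficient weights bring a second obstacle. A $p$-value jumps at the ties of the statistic, and ties are integer relations among the weights. For the numbers $\Phi^{-1}(j/a)^2$ that enter Klotz's test \cite{Klo62}, we know of no theorem that describes these relations.

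We overcome both obstacles in dimension $p\geq3$, for additive weights that are analytic functions of the distance to a rational minimizer. Within this class, and under a hypothesis on the circuit complexity of the permanent, polynomial weights are the only tractable ones (Theorem \ref{thm:main}). For non-lacunary weights, \#ETH alone rules out running time $\exp((\log N)^{2-\varepsilon})$. In particular, of the three multivariate scale tests compared in \cite{EP22}, those of Siegel-Tukey and Mood have polynomial-time exact $p$-values, while under \#ETH Klotz's test, the one that is efficient at the Gaussian, does not. The main step is an unconditional statement about analytic functions (Theorem \ref{thm:window}). On suitable grids of mesh $1/a$, every non-polynomial weight in the class has $(\log a)^{2-o(1)}$ consecutive values whose short sums can be represented in only one way, even if all other grid values are allowed. Such a window is long enough to hold a permanent whose evaluation, under these hypotheses, takes more than $N^{O(1)}$ steps.

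Several ingredients are borrowed. Reconstructing a three-dimensional binary array from its plane sums is NP-complete \cite{BDG01}, and our way of freezing all cells outside a level set is the one used by Deza, Levin, Meesum and Onn \cite{DLMO18} for hypergraph degree sequences. Encoding a matching by zero-sum tuples, and a set by a product of primes, follows Garey and Johnson \cite{GJ79}. Isolating the maximal term of a power series is the idea behind Wiman-Valiron theory \cite{Hay74}. Bounds on the order to which an integer polynomial can vanish at $1$ are classical \cite{BV87,BEK99}; we include a short cyclotomic proof of the kind used in \cite{Boy97}.

\section*{Exact $p$-values as a counting problem}

Fix the dimension $p$. For an integer $a\ge3$, call $1,\dots,a-1$ the \emph{indices}, and let $\C=\{1/a,\dots,(a-1)/a\}^p$ be the grid of $N=(a-1)^p$ \emph{cells}. This is the grid of \cite[Theorem 6]{EP22} without the coordinate $0$, at which weights such as Klotz's are infinite. The rank map sends $\Y$ to a set $R\subset\C$, which under $\Hnull$ is uniform among the $n$-subsets. Up to centering and scaling, the statistic is
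\begin{equation*}
T(R)=\sum_{x\in R}w(x),\qquad w(x)=\sum_{i=1}^p f(x_i).
\end{equation*}
Additive weights of this form are the effective scores of models with independent, identically distributed coordinates. By \emph{computing exact $p$-values} we mean computing the integer
\begin{equation*}
\Tail(R)=\#\{R'\subset\C:\ |R'|=|R|,\ T(R')\ge T(R)\}
\end{equation*}
from the $N$-bit indicator vector of $R$; the $p$-value is $\Tail(R)/\binom Nn$. Exchanging the two samples reverses the inequality, and so two $p$-values determine the number of ties:
\begin{equation}
\Ties(R):=\#\{R':\ |R'|=|R|,\ T(R')=T(R)\}=\Tail(R)+\Tail(\C\setminus R)-\binom Nn .
\label{eq:ties}
\end{equation}

Call $f$ \emph{admissible} if $f(x)=g(|x-x_0|)$ for a rational $x_0\in[0,1]$ and a function $g$ that is real analytic on $[0,\max\{x_0,1-x_0\})$ and satisfies $\inf_{t\ge\delta}g(t)>g(0)$ for all small $\delta>0$. The choice $x_0=0$ covers increasing weights, designed for location shifts, and $x_0=1/2$ covers symmetric ones, designed for scale shifts. Write $g(t)=\sum_r c_rt^r$ near $0$. We call $g$ \emph{non-lacunary} if there is a constant $C$ such that, for every large $\kappa$, some $r\in[\kappa,2\kappa]$ has $|c_r|\ge\kappa^{-C\kappa}$. A \emph{$\beta$-bit rounding} replaces each value $g(t)$ by a multiple of $2^{-\beta}$ within distance $2^{-\beta}$, chosen as a function of $t$ and $N$. The following upper bounds are standard.

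\begin{theorem}\label{thm:upper}
Exact $p$-values can be computed
\begin{enumerate}[label=(\alph*),nosep]
\item by circuits of size $N^{O(1)}$ if $f$ is admissible and $g$ is a polynomial, and in time $N^{O(1)}$ if its coefficients are moreover rational;
\item in time $2^{O(\beta)}N^{O(1)}$ if the values $f(j/a)$ are given multiples of $2^{-\beta}$ of magnitude $N^{O(1)}$;
\item for every $f$, with $\exp(O(N^{1/p}\log N))$ integer operations and sign evaluations of integer combinations of the $f(j/a)$.
\end{enumerate}
\end{theorem}
\begin{proof}
If the weights are integers, expanding $\prod_{x\in\C}(1+yz^{w(x)})$ one factor at a time gives the null distribution. After rescaling, this proves (b) and the second half of (a). For a polynomial of degree $d$ with real coefficients, $\Tail(R)$ is a function of the $d+1$ power sums $\sum_{x\in R}\sum_i|x_i-x_0|^r$, $0\le r\le d$. These take $N^{O(1)}$ values, and the function can be stored as a table. For (c), expand $\prod_{x\in\C}(1+\prod_i\xi_{ax_i})$ in indeterminates $\xi_1,\dots,\xi_{a-1}$. It has at most $(pN+1)^{a-1}$ monomials, each of which determines $|R'|$ and $T(R')$.
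\end{proof}

Our lower bounds come from the permanent of $0/1$ matrices, which is \#P-hard \cite{Val79}. The hypothesis \#ETH asserts that, for some $c>0$, no deterministic algorithm counts the satisfying assignments of $3$-CNF formulas in $s$ variables in time $e^{cs}$. Under it, the permanent of an $h\times h$ $0/1$ matrix with $m$ ones cannot be computed in time $\exp(o(m/\log h))$ \cite[Theorem 1.3(ii)]{DHM14}, and hence not in time $\exp(O(m^{1-\varepsilon}))$ for any $\varepsilon>0$. For lacunary weights we use the following variant.
\begin{quote}
\textbf{Hypothesis (P).} For every $\varepsilon>0$ and all large $m$, no Boolean circuit of size $\exp(m^{1-\varepsilon})$ computes the permanent of all $0/1$ matrices with at most $m$ ones.
\end{quote}
The reductions of \cite{DHM14} derive (P) from the form of \#ETH in which the exponential lower bound is required of circuits, at all large input sizes. Theorem \ref{thm:upper} now raises three questions:
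\begin{enumerate}[label=(\alph*)]
\item \textbf{How can a fixed weight encode an arbitrary instance?} We show that a set of indices without additive coincidences is enough.
\item \textbf{Does every non-polynomial admissible weight possess such a set?} It does, on infinitely many grids, and this yields the dichotomy.
\item \textbf{When can the conclusion be strengthened?} Arithmetic information on the weight gives \#P-hardness, also for rank spacings.
\end{enumerate}
They are taken up in the next three sections.

\section*{From permanents to ties}

Let $A$ be an $h\times h$ $0/1$ matrix with $m$ ones, $h\geq2$, viewed as a bipartite graph. In polynomial time one either finds a perfect matching or learns that $\per A=0$. We assume that a perfect matching is at hand, so that $h\le m$. Introduce a symbol $E_{ij}$ for each edge, and symbols $U_i^\chi,V_j^\chi$ with $\chi\in\{0,1\}$ for each row $i$ and column $j$ in $\{1,\dots,h\}$. With $H=h+1$, give these at most $5m$ symbols the distinct labels
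\begin{equation}
\sigma(U_i^\chi)=H^4+\chi H^2+i,\qquad \sigma(V_j^\chi)=4H^4-\chi H^2+jH,\qquad \sigma(E_{ij})=-5H^4-jH-i,
\label{eq:labels}
\end{equation}
all of magnitude at most $6H^4$. The lower-order terms of three labels add up to at most $6H^2<H^4$ in magnitude. Three labels with sum zero therefore comprise one of each kind, and comparing digits in base $H$ shows that the zero-sum triples are exactly the $\{E_{ij},U_i^\chi,V_j^\chi\}$.

Let $\mathcal M$ be the multiset containing each $E_{ij}$, $U_i^1$ and $V_j^1$ once, and each $U_i^0$ and $V_j^0$ one time fewer than the degree of its vertex. It has $3m$ elements. To split it into zero-sum triples is to choose $\chi$ for every edge so that each vertex meets exactly one edge with $\chi=1$. Thus
\begin{equation}
\per A=\#\{\text{partitions of $\mathcal M$ into zero-sum triples}\},
\label{eq:partition}
\end{equation}
where equal symbols are not distinguished, and one such partition is known to us.

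A \emph{window} of length $b$ is a list of $b$ disjoint classes of indices, all of the same size $e\in\{1,2\}$, on each of which $j\mapsto f(j/a)$ is constant. For $\eta\ge0$, the window is \emph{$\eta$-rigid} if the following holds. Whenever $\mathcal J,\mathcal J'$ are multisets of indices of the same size $L\le p(2b)^p$, the elements of $\mathcal J$ lie in the window, and
\begin{equation}
\Big|\sum_{j\in\mathcal J'}f(j/a)-\sum_{j\in\mathcal J}f(j/a)\Big|\le\eta,
\label{eq:rigid}
\end{equation}
the multiset $\mathcal J'$ meets each class exactly as often as $\mathcal J$ does. Note that $\mathcal J'$ is allowed to range over the whole grid.

\begin{theorem}\label{thm:reduction}
Let $p\ge3$ and $\Lambda=e^p\,p(p-1)(p-2)$. Given $A$ and a window of length $b\ge5m+1$, one can construct in time $N^{O(1)}$, without evaluating $f$, a set $R$ of at most $(2b)^p$ cells such that
\begin{equation*}
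\Ties(R)\ge\Lambda^m\per A,
\end{equation*}
with equality if the window is $0$-rigid.
\end{theorem}
\begin{proof}
Add a padding symbol $\ast$, and assign a different class of the window to each symbol. Set $\tau(\ast)=3H^6$, and $\tau(s)=\sigma(s)-(p-3)H^6$ for the other symbols $s$. A cell whose $p$ indices all lie in assigned classes carries $p$ symbols; let $\tau(x)$ be the sum of their $\tau$-values. If $z$ of them are padding, then $\tau(x)$ equals $p(z-p+3)H^6$ plus a sum of labels of magnitude at most $6pH^4<pH^6$. Hence $\tau(x)=0$ exactly when $x$ carries $p-3$ padding symbols and a zero-sum triple. Each zero-sum triple is carried in this way by $\Lambda$ cells.

Let $R^+$ be the set of cells with $\tau(x)>0$. Let $R^0$ consist of one cell for each triple in the known partition of $\mathcal M$, and put $R=R^+\cup R^0$. Call a set $R'$ \emph{balanced} if its cells use only assigned classes, and carry each symbol as often in total as those of $R$ do. A balanced set has the same size and the same value of $T$ as $R$. Conversely, if the window is $0$-rigid, then every tie of $R$ is balanced, as one sees by applying \eqref{eq:rigid} to the multisets of the $p|R|\le p(2b)^p$ indices of the two sets.

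It remains to count balanced sets. Such a set has $\sum_{x\in R'}\tau(x)=\sum_{x\in R^+}\tau(x)$, the largest value that this sum can take. It therefore contains $R^+$ and no cell with $\tau(x)<0$. The cells of $R'\setminus R^+$ carry zero-sum triples, and balance means precisely that these triples partition $\mathcal M$. The $m$ triples of a partition are distinct, as they contain different edge symbols, so every partition arises from $\Lambda^m$ sets. Now apply \eqref{eq:partition}.
\end{proof}

\section*{Rigid windows for analytic weights}

On a fine grid, successive terms of a Taylor expansion live on very different scales, so one expects a tie to force the first few power sums of $\mathcal J$ and $\mathcal J'$ to agree. Separating $\ell$ scales requires $\log a$ to be of order $\ell\log\ell$. But $\ell$ power sums determine a multiset of moderate size on an interval of length about $\ell^2/\log\ell$, and this quadratic gain is what defeats polynomial time. Two things need care: $\mathcal J'$ must first be confined to the vicinity of $\mathcal J$, and the Taylor coefficients of $g$ may vanish or decay erratically.

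Let $f$ be admissible with $g$ not a polynomial. Let $r_1<r_2$ be the first two positive integers $r$ with $c_r\ne0$, and $q_0$ the denominator of $x_0$. Fix $\rho\in(0,1]$ smaller than the radius of convergence of $g$, and set $\gamma_r=|c_r|\rho^r$. Call $\ell$ a \emph{peak} if $\gamma_\ell>0$ and $\gamma_\ell\ge\gamma_r$ for all $r>\ell$. The $\gamma_r$ decay geometrically and infinitely many are positive, so there are infinitely many peaks. For a large integer $\ell$ define
\begin{equation}
b=\Big\lfloor\frac{\ell^2}{200p^2\log\ell}\Big\rfloor,\qquad u=\ell^{(p+3)\ell},\qquad K=16(\ell+1),\qquad a_i=q_0\,u^{2r_2+4}K^{3i}\quad(1\le i\le\ell).
\label{eq:parameters}
\end{equation}
Note that $\ell\log\ell\le\log a_i=O(\ell\log\ell)$. For $a=a_i$, the classes $\{j:|j-ax_0|=u+s\}$, $s=1,\dots,b$, form a window $W(\ell,i)$, with $e=1$ if $x_0\in\{0,1\}$ and $e=2$ otherwise.

\begin{theorem}\label{thm:window}
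Let $p\geq1$, and let $f$ be admissible with $g$ not a polynomial. For every sufficiently large peak $\ell$ there is an $i\le\ell$ such that $W(\ell,i)$ is $\eta$-rigid, with $\eta=\gamma_\ell\,a_i^{-\ell}/3$.
\end{theorem}
\begin{proof}
We may assume $g(0)=0$. Constants $c,C>0$ depend only on $f$, $\rho$ and $p$, and $\ell$ is taken large in terms of them. In particular, the size $L$ in \eqref{eq:rigid} satisfies $2L\le\ell^{2p}$.

\emph{Step 1: choice of the grid.} For $z\in(0,1)$ and $1\le r\le\ell$ let $G_r(z)=\max_{s\ge r}\gamma_sz^s$. Since $\ell$ is a peak, $G_\ell(z)=\gamma_\ell z^\ell$. For $r<\ell$ we have $G_r(z)=\max\{\gamma_rz^r,G_{r+1}(z)\}$, and the two entries agree for at most one $z$, because $G_{r+1}(z)/z^r$ is strictly increasing. This gives at most $\ell-1$ exceptional points in all. With $z_i=u/(\rho a_i)$, the $\ell$ intervals $[z_i/K,Kz_i]\subset(0,1)$ are disjoint, so one of them contains no exceptional point. Fix the corresponding $a=a_i$ and $z=z_i$.

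By continuity and downward induction on $r$, each $G_r$ coincides throughout this interval with a single monomial, of some degree $\nu=\nu(r)\in[r,\ell]$. Evaluating at the two endpoints yields
\begin{equation}
\gamma_sz^s\le K^{-|s-\nu|}\gamma_\nu z^\nu\qquad\text{for all }s\ge r.
\label{eq:dominant}
\end{equation}

\emph{Step 2: localization.} Let $\mathcal J,\mathcal J'$ satisfy \eqref{eq:rigid}, and let $\mathcal T,\mathcal T'$ be the corresponding multisets of integer distances $|j-ax_0|$. Thus $\mathcal T\subset[u+1,u+b]$, and we must show that $\mathcal T'=\mathcal T$. Observe that $\eta\le Ca^{-r_2-1}$.

Admissibility gives $g(t)\ge ct^{r_1}$ on the whole domain of $g$. Every $t\in\mathcal T'$ therefore has $c(t/a)^{r_1}\le CL(u/a)^{r_1}$, and so $t\le CLu\le u^2$. The integers $M_r=\sum_{t\in\mathcal T'}t^r-\sum_{t\in\mathcal T}t^r$ then satisfy $|M_r|\le Lu^{2r}$ and $|\sum_rc_rM_ra^{-r}|\le\eta$. Suppose that one of $M_{r_1},M_{r_2}$ is nonzero, and let $r$ be the first such subscript. Then
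\begin{equation*}
|c_r|a^{-r}\le\eta+CL(u^2/a)^{r+1},
\end{equation*}
so $a\le CLu^{2r_2+2}$, contrary to \eqref{eq:parameters}. Hence $M_{r_1}=M_{r_2}=0$.

Consider $\psi(y)=r_1(y^{r_2}-1)-r_2(y^{r_1}-1)$, whose derivative is $r_1r_2(y^{r_2-1}-y^{r_1-1})$. The polynomial $\psi(y)/(y-1)^2$ is positive on $[0,\infty)$, and therefore bounded below there by some $c$. As $\psi$ is a combination of $1$, $y^{r_1}$ and $y^{r_2}$,
\begin{equation*}
c\sum_{t\in\mathcal T'}(t/u-1)^2\le\sum_{t\in\mathcal T'}\psi(t/u)=\sum_{t\in\mathcal T}\psi(t/u)\le CL(b/u)^2.
\end{equation*}
Consequently $|t-u|\le C\sqrt L\,b\le B:=\ell^{p+2}$ for every $t\in\mathcal T'$.

\emph{Step 3: agreement of $\ell$ moments.} For $|j|\le B$ let $d_j$ be the multiplicity of $u+j$ in $\mathcal T'$ minus its multiplicity in $\mathcal T$. The integers $\mu_r=\sum_jd_jj^r$ satisfy $\mu_0=0$ and $|\mu_r|\le2LB^r$. Suppose that $\mu_1,\dots,\mu_\ell$ do not all vanish, and let $\mu_r$ be the first that does not. The difference in \eqref{eq:rigid} is
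\begin{equation}
\Delta=\sum_sc_s\Big(\frac ua\Big)^s\sum_jd_j\Big(1+\frac ju\Big)^s=u^{-r}\sum_{s\ge r}c_s\Big(\frac ua\Big)^s\binom sr(\mu_r+\delta_s),
\label{eq:Delta}
\end{equation}
where $\delta_s=\binom sr^{-1}\sum_{v>r}\binom sv\mu_vu^{r-v}$. Since $\binom sv\le\binom sr\binom{s-r}{v-r}$,
\begin{equation*}
|\delta_s|\le2LB^r\big[(1+B/u)^{s-r}-1\big]\le\frac{2LB^{\ell+1}}{u}\,s\,(1+B/u)^s.
\end{equation*}
By \eqref{eq:parameters}, $u\ge16\ell LB^{\ell+1}$. The right-hand side is thus at most $1/4$ for $s\le\ell$, and beyond $\ell$ it at most doubles from each $s$ to the next. With $\nu=\nu(r)\le\ell$ and $|\mu_r|\ge1$, we obtain
\begin{equation*}
|\mu_r+\delta_\nu|\ge\tfrac34|\mu_r|,\qquad |\mu_r+\delta_s|\le\tfrac54\,2^{|s-\nu|}|\mu_r|\quad(s\ge r).
\end{equation*}
Moreover $\binom sr\le(\ell+1)^{|s-\nu|}\binom\nu r$ and $|c_s|(u/a)^s=\gamma_sz^s$. In view of \eqref{eq:dominant} and $2(\ell+1)/K=1/8$, the term $s=\nu$ dominates \eqref{eq:Delta}:
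\begin{equation*}
|\Delta|\ge u^{-r}\gamma_\nu z^\nu\binom\nu r|\mu_r|\Big(\frac34-\frac54\cdot2\sum_{v\ge1}8^{-v}\Big)\ge\frac{11}{28}\,u^{-\ell}\gamma_\ell z^\ell\ge\frac{11}{28}\,\gamma_\ell a^{-\ell}>\eta.
\end{equation*}
This contradicts \eqref{eq:rigid}, and so $\mu_0=\dots=\mu_\ell=0$.

\emph{Step 4: the moments determine the multiset.} Take the even $r\in\{\ell-1,\ell\}$. Then $\sum_{t\in\mathcal T'}(t-u)^r=\sum_{t\in\mathcal T}(t-u)^r\le Lb^r\le(2b)^r$, so $d_j=0$ for $|j|>2b$. The integer polynomial $D(y)=\sum_jd_jy^{j+2b}$ has degree at most $4b$, and by Step 3 it is divisible by $(y-1)^{\ell+1}$ in $\mathbb Z[y]$.

Let $q$ be a prime with $\sqrt\ell\le q\le\ell/(4p)$, and let $\zeta$ range over the primitive $q$-th roots of unity. Since $\prod_\zeta(1-\zeta)=q$, the integer $\prod_\zeta D(\zeta)$ is divisible by $q^{\ell+1}$. Its magnitude is at most
\begin{equation*}
(2L)^{q-1}\le\ell^{2pq}\le\ell^{\ell/2}<q^{\ell+1}.
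\end{equation*}
It is therefore zero, and $D$ is divisible by the $q$-th cyclotomic polynomial. By the prime number theorem, the degrees $q-1$ of these coprime polynomials add up to $(1+o(1))\ell^2/(32p^2\log\ell)>4b$. Hence $D=0$, that is, $\mathcal T'=\mathcal T$.
\end{proof}

\begin{remark}
Distinct subsets of the classes of a rigid window, of a common size, have distinct sums. Theorem \ref{thm:window} thus shows, unconditionally and for every $p\ge1$, that for infinitely many $N$ and suitable $n$ the null distribution has at least $\binom b{\lfloor b/2\rfloor}=\exp((\log N)^{2-o(1)})$ atoms. This excludes listing the distribution in polynomial time. Excluding all other ways of computing a $p$-value is the role of Theorem \ref{thm:reduction}.
\end{remark}

\begin{theorem}\label{thm:main}
Let $p\ge3$, let $f$ be admissible, and let $0<\varepsilon<1$.
\begin{enumerate}[label=(\alph*)]
\item Assume \#ETH. If $g$ is non-lacunary, no algorithm computes exact $p$-values in time $\exp((\log N)^{2-\varepsilon})$. The same is true for every $\beta$-bit rounding of $g$ with $\beta\ge(\log N)^2$.
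\item Assume (P). Exact $p$-values have circuits of size $N^{O(1)}$ if and only if $g$ is a polynomial. If it is not, they do not have circuits of size $\exp((\log N)^{2-\varepsilon})$ for all large $N$.
\end{enumerate}
\end{theorem}
\begin{proof}
\begin{enumerate}[label=(\alph*)]
\item Suppose that such an algorithm exists, and let $A$ have $m$ ones, with $m$ large. Let $\kappa=O(\sqrt{m\log m})$ be the least value of $\ell$ for which \eqref{eq:parameters} gives $b\ge5m+1$. A maximizer $\ell_0$ of $\gamma_r$ over $r\ge\kappa$ is a peak, and non-lacunarity gives $\gamma_{\ell_0}\ge\kappa^{-C\kappa}$ for some constant $C$. As the $\gamma_r$ decay geometrically, $\ell_0\le\kappa\log^2\kappa$.

For every $\ell\in[\kappa,\kappa\log^2\kappa]$ and every $i\le\ell$, apply Theorem \ref{thm:reduction} to $W(\ell,i)$, and compute $\Ties(R)/\Lambda^m$ by \eqref{eq:ties}. Each of these numbers is at least $\per A$, and by Theorem \ref{thm:window} one of those with $\ell=\ell_0$ equals it. Their minimum is therefore $\per A$; we need not know which window is rigid. There are polynomially many windows, each with $\log N\le m^{1/2+o(1)}$. The total time is $\exp(m^{1-\varepsilon/2+o(1)})$, which contradicts \#ETH.

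Rounded weights are still constant on classes, and rounding changes the difference in \eqref{eq:rigid} by at most $2L2^{-\beta}$. For the rigid window above, $\log(1/\eta)=O(\ell_0\log a)=o((\log N)^2)$, because $\log a\ge\ell_0\log\ell_0$. Hence $2L2^{-\beta}\le\eta$, the window is $0$-rigid for the rounded weights, and the same argument applies.

\item Polynomials are covered by Theorem \ref{thm:upper}(a). Suppose that $g$ is not a polynomial and that circuits of the stated size exist. For each large peak $\ell$, fix a rigid window $W(\ell,i)$ and put $m=\lfloor(b-1)/5\rfloor$. Then $\log N=O(\ell\log\ell)=m^{1/2+o(1)}$. Theorem \ref{thm:reduction} and \eqref{eq:ties} give a circuit of size $\exp(m^{1-\varepsilon/2+o(1)})$ for the permanents of all $0/1$ matrices with at most $m$ ones. This happens for infinitely many $m$, contradicting (P). \qedhere
\end{enumerate}
\end{proof}

The peaks of a lacunary series can be arbitrarily far apart, which is why (P) asks for hardness at all large sizes. The following classical weights need only \#ETH.

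\begin{example*}[Multivariate scale tests]
The Siegel-Tukey, Mood and Klotz statistics of \cite{EP22} have weights $\|x-1/2\|_1$, $\|x-1/2\|_2^2$ and $\|\Phi^{-1}(x)\|_2^2$. All three are admissible with $x_0=1/2$. The first two have $g(t)=t$ and $g(t)=t^2$, and thus polynomial-time exact $p$-values. The third has $g=\varphi^2$, where $\varphi(t)=\Phi^{-1}(1/2+t)=\sum_s\varphi_st^{2s+1}$ solves $\varphi'=\sqrt{2\pi}\exp(\varphi^2/2)$. Comparing coefficients shows that all $\varphi_s$ are positive, that $\varphi_0\ge1$, and that $(2s+1)\varphi_s\ge\sum_{i+j=s-1}\varphi_i\varphi_j$. By induction $\varphi_s\ge3^{-s}$, so $c_{2s+2}\ge3^{-s}$ and $g$ is non-lacunary.

Under \#ETH, exact $p$-values of Klotz's test in dimension $p\geq3$ therefore cannot be computed in time $\exp((\log N)^{2-\varepsilon})$. If its weights are rounded to $\lceil(\log N)^2\rceil$ bits this remains true, while Theorem \ref{thm:upper}(b) gives time $\exp(O((\log N)^2))$. For this finite-precision test the exponent $2$ is sharp.
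\end{example*}

\begin{example*}[Location models]
For a common shift of independent coordinates with density $p_0$ and distribution function $P_0$, the efficient choice is $f=-(p_0'/p_0)\circ P_0^{-1}=-(p_0\circ P_0^{-1})'$. If $p_0$ is log-concave and $f$ is non-constant and analytic on $[0,1)$, then $f$ is admissible with $x_0=0$. Under (P) and for $p\geq3$, the efficient statistic then has polynomial-size exact $p$-value circuits precisely when the density-quantile function $p_0\circ P_0^{-1}$ is a polynomial, as it is for the logistic law. The hyperbolic secant law has $f(x)$ proportional to $-\cos\pi x$, and the Cauchy law has $f(x)=-\sin2\pi x$, which is admissible with $x_0=1/4$. Both fall under Theorem \ref{thm:main}(a).
\end{example*}

\section*{Considerations beyond the dichotomy}

Theorem \ref{thm:window} uses nothing but the shape of the weight. When arithmetic information is available, the same encoding fits into a sample of polynomial size. We give two illustrations.

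\subsection*{Arithmetic and generic weights}

\begin{theorem}\label{thm:arithmetic}
Let $p\ge3$, and let $f$ be one of the following:
\begin{enumerate}[label=(\alph*),nosep]
\item $f(x)=\log x$, the efficient weight for Gumbel location shifts;
\item $f(x)=\cos2\pi x$, the efficient weight for Cauchy scale shifts;
\item $f(x)=g(\theta x)$, where $g$ is any non-polynomial function analytic on $[0,1]$, and $\theta\in(0,1]$ lies outside a countable set depending on $g$.
\end{enumerate}
Then computing exact $p$-values is \#P-hard, and under \#ETH it cannot be done in time $\exp(N^{1/p-\varepsilon})$ for any $\varepsilon>0$.
\end{theorem}
\begin{proof}
By Theorem \ref{thm:reduction} and \eqref{eq:ties}, it suffices to exhibit $0$-rigid windows of length $5m+1$ with $a=O(m\log m)$.
\begin{enumerate}[label=(\alph*)]
\item Take as classes the individual primes in $(a/2,a)$. An index divisible by one of them is equal to it. Hence a product of $L$ such primes is a product of $L$ indices in only one way.
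\item Let $a$ be an odd prime, and take the classes $\{j,a-j\}$. The primitive $a$-th roots of unity are linearly independent over $\mathbb Q$, and so the values of $f$ on these classes are too.
\item Let every index be its own class. For a nonzero integer vector $d$, the function $\theta\mapsto\sum_jd_jg(\theta j/a)$ has Taylor coefficients $c_ra^{-r}\sum_jd_jj^r$. The last sum is nonzero for all large $r$, and infinitely many $c_r$ are nonzero, so the function has finitely many zeros in $[0,1]$. Exclude these zeros for all $a$ and $d$. \qedhere
\end{enumerate}
\end{proof}

In cases (a) and (b) the sign evaluations of Theorem \ref{thm:upper}(c) take polynomial time, by comparing integer products and by the norm bound for nonzero algebraic integers, respectively. The exponent $1/p$ is then sharp.

\subsection*{Rank spacings}

For univariate samples, let $r_1<\dots<r_n$ now denote the ranks of $\Y$, with $r_0=0$ and $r_{n+1}=N+1$. The statistic proposed in \cite{EP22} for exact inference is
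\begin{equation*}
S_{k,n}^w=\frac1n\sum_{j=0}^nw(j/n)(r_{j+1}-r_j).
\end{equation*}
Having its Laplace transform does not make its distribution function easy to evaluate, even for a bounded analytic weight.

\begin{theorem}\label{thm:spacings}
For $w(x)=\log(1+x)$, computing the two exact one-sided $p$-values of $S_{k,n}^w$ is \#P-hard.
\end{theorem}
\begin{proof}
Under $\Hnull$ the numbers $D_j=r_{j+1}-r_j-1$ are uniform among nonnegative integer vectors with sum $k$, and $S_{k,n}^w$ is a strictly increasing function of $\prod_j(n+j)^{D_j}$. The two $p$-values therefore determine the number of multisets of $k$ integers in $[n,2n]$ that have the observed product.

Take $A$ with $h$ large, and the labels \eqref{eq:labels}. Put $\delta=1/(100H^4)$ and $Q=H^{10}$. For all large $y$ there is a prime in $[y-y^{0.525},y]$ \cite{BHP01}, so in polynomial time we can find for every symbol $s$ a prime $q_s$ with
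\begin{equation*}
\delta\sigma(s)\le\log(q_s/Q)\le\delta\sigma(s)+\delta/4.
\end{equation*}
These primes are distinct. Set $k=m$, and choose $n$ with $Q^3e^{3\delta/4}\le2n<Q^3e^\delta$. A product of four or more of the primes exceeds $2n$. A product of three is at most $2n$ exactly when the labels have sum at most $0$, and it exceeds $n$ when that sum is $0$.

The known partition of $\mathcal M$ thus provides data with product $\prod_{s\in\mathcal M}q_s$. In any factorization of this number into $m$ integers from $[n,2n]$, each factor consists of exactly three of the $3m$ primes, with label sum at most $0$. The labels of $\mathcal M$ add up to $0$, so every one of these sums is $0$. By \eqref{eq:partition}, the number of factorizations is $\per A$.
\end{proof}

\section*{Conclusion}

Matching the weight to a model makes a multi-rank test efficient, and the same choice governs the cost of its exact null distribution. In dimension at least three, and under the stated hypotheses, no description of that distribution can be evaluated in polynomial time unless the admissible weight is a polynomial. These are worst-case bounds for the statistic as defined, and the instances behind Theorem \ref{thm:main} are very unbalanced and lie far in the tail. Rounding the weights to $O(\log N)$ bits defines a nearby test that is still exactly distribution-free and is covered by Theorem \ref{thm:upper}(b), so the obstruction does not extend to valid inference as such.

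Three questions remain open. We do not know whether the dichotomy holds for $p=1$ or $p=2$, where Theorem \ref{thm:window} applies but Theorem \ref{thm:reduction} does not. Van der Waerden's weight $\Phi^{-1}$ has no extremum at which to localize, and is not covered. Finally, for Klotz's unrounded weight a gap remains between our lower bound and the $\exp(N^{1/p+o(1)})$ operations of Theorem \ref{thm:upper}(c). Linear independence over $\mathbb Q$ of the numbers $\Phi^{-1}(j/a)^2$, $a/2<j<a$, for all odd primes $a$ would close it, by the argument of Theorem \ref{thm:arithmetic}(b).

\end{document}
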